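\documentclass[11pt,authoryear]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,dsfont,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Laguerre reweighting and the exact minimax exponent for distribution function estimation with missing data in small cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the estimation of a cumulative distribution function (CDF) when responses are missing at random given a discrete auxiliary variable. The cell probabilities and the propensities are unknown, and are bounded below by $p_{\min}$ and $\pi_{\min}$. Put $N=n\pi_{\min}$, and write the least expected number of respondents in a cell as $np_{\min}\pi_{\min}=c\log N$. We show that the minimax risk in supremum norm is $N^{-\rho(c)}$ up to logarithmic factors, where $\rho(c)=2\int_0^{\sqrt c}(1-\pi^2z^2)_+^{1/2}\rd z$. The formula holds for every $c$ when up to $\sqrt N$ responses may be missing nonignorably, and a rescaled version covers larger numbers of such responses. When there are none, it holds outside the interval $1/(\pi^2+4)<c<1/\pi^2$, inside which we determine the exponent to within $0.01$. The usual inverse probability weighted estimator has exponent at most $c$, with or without Bernstein smoothing, so it needs $\frac12\log N$ respondents per cell to reach the parametric rate. We attain the exponent $\rho(c)$ by an explicit correction of its weights, built from Laguerre polynomials. As soon as $c>1/\pi^2$, the corrected weights can be taken positive and the resulting estimator attains the semiparametric efficiency bound.
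\end{abstract}

\end{frontmatter}

\section{Introduction}

Quantiles, tail probabilities and inequality indices are all computed from the cumulative distribution function (CDF), and in surveys and clinical studies they must usually be computed from incomplete data. The standard remedy is to sort the units into cells according to fully observed categorical variables, and to weight each respondent by the inverse of the response rate in its cell. This form of inverse probability weighting (IPW) is justified when responses are missing at random (MAR) within cells \citep{LR}. The analyst then faces a conflict. Finer cells make the MAR assumption more credible, but they leave fewer respondents in each cell, and some cells have none.

\citet{GJKO} studied this estimator of the CDF and its Bernstein-smoothed version. They assumed that propensities are at least $\pi_{\min}$ and that cell probabilities are at least $p_{\min}$. They showed that estimating the propensities reduces the asymptotic variance to a quantity $\nu^2(y)$, which is the efficiency bound of \citet{Hahn}. Their error terms depend on $p_{\min}$ and $\pi_{\min}$ in an unspecified way, and they list high-dimensional covariates and small propensities among the remaining difficulties. Since $p_{\min}$ falls geometrically as variables are crossed, it is important to know how small the cells can be before $\nu^2(y)$ is out of reach, and what accuracy is possible beyond that point.

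Without some restriction, uniformly consistent estimation is impossible when the propensities are unknown \citep{RR}. If only the number $K$ of cells is restricted, \citet{ZBHK} proved that the IPW estimator of a mean has error of order $n^{-1/2}+K/n$, and that no estimator improves on $n^{-1/2}+K/(n\log n)$. \citet{TS} report an estimator attaining the latter rate. In that model IPW is optimal up to a logarithm, because cells that are almost never sampled are allowed. A lower bound on the cell probabilities excludes such cells, and we shall see that IPW then loses a power of $n$. Other treatments of sparsely observed cells include the mixture likelihood method of \citet{GR} and the bounds of \citet{LW}, who use weights whose expectations are polynomials in the propensity. To our knowledge, the minimax risk in terms of $p_{\min}$ and $\pi_{\min}$ has not been determined.

The closest mathematical antecedent is the estimation of the support size of a distribution whose nonzero masses are at least $1/k$. \citet{WY} treated it with Chebyshev polynomials and moment matching. For $k/\log k\ll n\ll k\log k$, their Theorem~2 places the logarithm of the reciprocal error between $1.579$ and $\sqrt2\,e$ times $(nk^{-1}\log k)^{1/2}$. When $n$ is of order $k\log k$, which corresponds to the main regime here, they give only the order of the exponent. We borrow from that work the use of oscillating functions of the counts, of Poissonization, and of priors obtained by duality; see also \citet{PW}. Bessel functions and Laguerre polynomials appear in related problems in \citet{OSW} and \citet{JPW}. Our construction of an entire function with prescribed decay follows the classical method of multipliers; see \citet{BM}.

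In this paper, we obtain the minimax exponent in closed form, together with an explicit estimator that attains it. The exponent is the area under a circular arc, and it reaches the parametric value at $\pi^{-2}\log N$ expected respondents per cell, where $N=n\pi_{\min}$. Above this threshold, the variance $\nu^2(y)$ is attained by a genuine CDF. One can therefore afford $\pi^2/2\approx4.93$ times as many cells as IPW permits. We also allow some responses to be missing for nonignorable reasons, in the spirit of the contamination models of \citet{MVBWS}, and we find exactly how much small cells amplify such a violation of MAR. The upper and lower exponents agree except in one narrow range, described in Theorem~\ref{thm:minimax}(c).

Section~\ref{sec:setup} describes the model and the estimator. Section~\ref{sec:results} states the results, first for the weights, then for the minimax risk, and finally for efficiency. Section~\ref{sec:summary} discusses what remains open. The proofs are in Section~\ref{sec:proofs}.

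\section{The setup}\label{sec:setup}

Let $(X_i,Y_i,\delta_i)$, $1\le i\le n$, be independent and identically distributed. The auxiliary variable $X_i$ is integer valued, the response $Y_i\in[0,1]$ has CDF $F$, and $Y_i$ is recorded only if $\delta_i=1$. Write
\[
p(x)=\PP(X_1=x),\qquad \pi(x)=\PP(\delta_1=1\mid X_1=x),\qquad F_x(y)=\PP(Y_1\le y\mid X_1=x).
\]
We suppose that $\delta_1$ and $Y_1$ are independent given $X_1$. The values $x$ with $p(x)>0$ are called cells. The letter $\pi$ with no argument or subscript denotes the usual constant.

To describe departures from MAR, we allow up to $j\ge0$ of the recorded responses to be \emph{erased} before the analyst sees the data. An erased unit looks like any other nonrespondent. The erasure rule is unknown, may be randomized, and may depend on the underlying law and on the whole sample. The exact MAR model is the case $j=0$.

Let $R_x$ and $M_x$ be the numbers of respondents and nonrespondents in cell $x$. For a sequence $u$ with $u(0)=1$, define
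\begin{equation}\label{eq:estimator}
\check F_n(y)=\frac1n\sum_{i:\,\delta_i=1}W_i\,\ind_{\{Y_i\le y\}},\qquad
W_i=1+\{1-u(R_{X_i})\}\frac{M_{X_i}}{R_{X_i}}.
\end{equation}
If $u(r)=0$ for all $r\ge1$, then $W_i$ is the inverse of the response rate $\hat\pi(X_i)=R_{X_i}/(R_{X_i}+M_{X_i})$, and \eqref{eq:estimator} is the feasible IPW estimator $\widehat F_n$ of \citet{GJKO}. Their smoothed estimator is $\cB_m(\widehat F_n)$, where
\[
\cB_m(G)(y)=\sum_{k=0}^mG(k/m)\binom mk y^k(1-y)^{m-k}.
\]
The bias of \eqref{eq:estimator} is governed by the Poisson counterpart of this operator,
\[
\cS u(\lambda)=e^{-\lambda}\sum_{r\ge0}u(r)\frac{\lambda^r}{r!},
\]
evaluated at the expected numbers of respondents. For IPW, $\cS u(\lambda)=e^{-\lambda}$. We look for a sequence of moderate size whose transform is much smaller.

Given $0<\ell\le T$, put $t_0=T-\ell$ and define a measure on $(t_0,\infty)$ by
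\begin{equation}\label{eq:omega}
\omega(\rd x)=\frac1{2\pi^2}\log\left|\frac{\sqrt{x-t_0}+\sqrt\ell}{\sqrt{x-t_0}-\sqrt\ell}\right|\rd x .
\end{equation}
Let $t_k$ solve $\omega([t_0,t_k])=2k$, and let $L_r(t)=\sum_{i=0}^r\binom ri(-t)^i/i!$ be the Laguerre polynomials. With a damping factor $s\in(0,1)$, set
\begin{equation}\label{eq:weights}
Q(t)=\prod_{k\ge3}\Big(1-\frac t{t_k}\Big)^2,\qquad
v(r)=\frac{\int_0^TL_r(t)Q(t)\,\rd t}{\int_0^TQ(t)\,\rd t},\qquad u(r)=s^rv(r).
\end{equation}
We call \eqref{eq:estimator}, with this $u$, the \emph{Laguerre-weighted estimator} with parameters $(T,\ell,s)$.

\section{Results}\label{sec:results}

\paragraph{Assumptions}
Fix $\bar\pi<1$. Let $\pi_{\min}\in(0,\bar\pi]$ and $p_{\min}\in(0,1]$, both of which may depend on $n$. We consider all laws as in Section~\ref{sec:setup} such that
\begin{enumerate}[label=(A\arabic*)]\setlength\itemsep{0em}
\item $\pi(x)\ge\pi_{\min}$ in every cell; \label{A1}
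\item $p(x)\ge p_{\min}$ in every cell. \label{A2}
\end{enumerate}
No smoothness is assumed, except in Corollary~\ref{cor:normal}.

\paragraph{Notation}
Let $\|\cdot\|$ be the supremum norm on $[0,1]$. The minimax risk is
\[
\cR_j=\inf_{\widetilde F}\ \sup\ \EE\|\widetilde F-F\|,
\]
where the infimum is over all estimators, and the supremum is over all laws satisfying \ref{A1}--\ref{A2} and all rules erasing at most $j$ responses. Put
\begin{equation}\label{eq:parameters}
N=n\pi_{\min},\qquad \mu=np_{\min}\pi_{\min},\qquad e^{-T/2}=\max\{N^{-1/2},\,j/N\}.
\end{equation}
Thus $T=\log N$ when $j\le\sqrt N$. The exponent function is
\begin{equation}\label{eq:rho}
\rho(c)=2\int_0^{\sqrt c}(1-\pi^2z^2)_+^{1/2}\,\rd z=
\begin{cases}
\pi^{-1}\arcsin(\pi\sqrt c)+\sqrt{c(1-\pi^2c)},&c\le\pi^{-2},\\
1/2,&c\ge\pi^{-2}.
\end{cases}
\end{equation}
The letters $C$ and $T_0$ denote large constants that depend at most on $\bar\pi$. The value of $C$ may change from line to line.

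\subsection{Properties of the Laguerre weights}

In this subsection, $T$ and $\mu$ are free parameters. The first proposition bounds the two quantities that control the bias and the variability of the estimator.

\begin{proposition}[Size and bias of the weights]\label{prop:weights}
Let $T\ge T_0$ and $1/T\le\ell\le T$, and put $\varepsilon=\exp\{-T\rho(\ell/(\pi^2T))\}$.
\begin{enumerate}[label=(\alph*)]\setlength\itemsep{0em}
\item The sequence $v$ in \eqref{eq:weights} satisfies $v(0)=1$ and
\[
\sup_{r\ge0}|v(r)|\le T^C\varepsilon\,e^{T/2},\qquad \sup_{\lambda\ge\ell/\pi^2}|\cS v(\lambda)|\le T^C\varepsilon .
\]
\item If $\ell=T\to\infty$, then $v(r)\to(-1)^r$ for each $r$, and $\sup_{r\ge1}s^r|v(r)|\to s$ for each $s\in(0,1)$.
\end{enumerate}
\end{proposition}

In particular, taking $\ell=T=\pi^2\mu$, a sequence of polynomial size in $\mu$ reduces the bias from $e^{-\mu}$ to about $e^{-\pi^2\mu/2}$. The next proposition shows that the trade-off in part (a) cannot be improved. Define
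\[
\kappa(c,\psi)=2\sqrt c\,\cos\psi+\pi^{-1}(\psi-\sin\psi\cos\psi),
\]
and note that $\kappa(c,\psi)=\rho(c)$ when $\sin\psi=\pi\sqrt c$ and $0\le\psi\le\pi/2$.

\begin{proposition}[Optimality of the weights]\label{prop:optimal}
Let $T\ge3$, $\mu\ge1/T$ and $\psi\in(0,\pi/2)$, with $\sin\psi\le\pi\sqrt{\mu/T}$. Suppose that a real sequence $u$ with $u(0)=1$ and a number $\varepsilon>0$ satisfy
\[
\int_\mu^\infty|\cS u(\lambda)|e^{-\lambda/T}\rd\lambda\le\varepsilon,\qquad
\cS|u|(\lambda)\le\varepsilon\,e^{T/2+\lambda/T}\quad\text{for all }\lambda\ge\tfrac14T\cos^2\psi .
\]
Then $\varepsilon\ge(CT)^{-1}\exp\{-T\kappa(\mu/T,\psi)\}$.
\end{proposition}

\subsection{The minimax risk}

We now return to the quantities in \eqref{eq:parameters}. Let $\mathcal I=(1/(\pi^2+4),1/\pi^2)\approx(0.0721,0.1013)$. Define $\bar\rho=\rho$ outside $\mathcal I$, and
\begin{equation}\label{eq:rhobar}
\bar\rho(c)=\min\Big\{\frac12,\ 4c+\frac{\arccos(2\sqrt c)-2\sqrt{c(1-4c)}}{\pi}\Big\},\qquad c\in\mathcal I .
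\end{equation}
Our main result holds for all values of $n$, $p_{\min}$, $\pi_{\min}$ and $j$ for which $T\ge T_0$.

\begin{theorem}[Minimax risk]\label{thm:minimax}
Suppose that $T\ge T_0$.
\begin{enumerate}[label=(\alph*)]\setlength\itemsep{0em}
\item We have
\[
\cR_j\le T^{C}\exp\{-T\rho(\mu/T)\}.
\]
If $\mu\ge1/T$, this bound is attained by the Laguerre-weighted estimator with $s=1-1/T$ and $\ell=\min\{T,\pi^2s^2\mu\}$.
\item If $j\ge\sqrt N$, or if $\mu/T\notin\mathcal I$, then
\[
\cR_j\ge T^{-C}\exp\{-T\rho(\mu/T)\}.
\]
\item If $j<\sqrt N$ and $\mu/T\in\mathcal I$, the lower bound holds with $\bar\rho$ in place of $\rho$.
\end{enumerate}
The lower bounds remain true if every $F_x$ is required to be a quadratic polynomial with density between $1/2$ and $3/2$.
\end{theorem}

By the last sentence of the theorem, no smoothness assumption on the response can improve the rate.

The loss in part (c) is small. As functions of $\sqrt c$, the second expression in \eqref{eq:rhobar} is convex and increasing, $\rho$ is concave, and the two are tangent at the left end of $\mathcal I$. At $c=0.089$ they are approximately $0.5001$ and $0.4906$. Hence $0\le\bar\rho-\rho<0.01$ everywhere. Also, $\bar\rho(0.088)<0.498$. The following consequences are now immediate.

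\begin{corollary}[Critical cell size]\label{cor:threshold}
Let $N\to\infty$ and $\mu/\log N\to c\in(0,\infty)$.
\begin{enumerate}[label=(\alph*)]\setlength\itemsep{0em}
\item We have $\cR_{\sqrt N}=N^{-\rho(c)+\oo(1)}$. The exponent equals $1/2$ if and only if $c\ge\pi^{-2}$.
\item If $c\notin\mathcal I$, then $\cR_0=N^{-\rho(c)+\oo(1)}$. If $c\le0.088$, no estimator is uniformly root-$N$ consistent, even under exact MAR.
\end{enumerate}
If instead $\mu>0$ is fixed, then $\cR_0=e^{-2\sqrt{\mu\log N}}(\log N)^{\OO(1)}$.
\end{corollary}

For comparison, the bias of $\widehat F_n(y)$ is $-\sum_xp(x)\{1-\pi(x)\}\{1-p(x)\pi(x)\}^{n-1}F_x(y)$; see \citet[Proposition~2]{ZBHK}. With $\lfloor1/p_{\min}\rfloor$ equally likely cells of propensity $\pi_{\min}$, its absolute value at $y=1$ is $N^{-c+\oo(1)}$. Bernstein smoothing leaves the value at $y=1$ unchanged. Table~\ref{tab} shows the difference between the two exponents.

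\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
\hline
$c$ (upper bound on the IPW exponent) & 0.01 & 0.03 & 0.05 & 0.07 & $\pi^{-2}\approx0.101$\\
$\rho(c)$ (minimax exponent) & 0.197 & 0.328 & 0.407 & 0.459 & 0.500\\
\hline
\end{tabular}
\caption{Error exponents under exact MAR, with $c\log N$ expected respondents in the smallest cell.}
\label{tab}
\end{table}

\begin{remark}
Let $\eta=j/N\ge N^{-1/2}$ measure the amount of nonignorable nonresponse. By Theorem~\ref{thm:minimax}, the minimax risk is $\eta^{2\rho(\mu/\{2\log(1/\eta)\})}$, up to powers of $\log(1/\eta)$. It is thus essentially linear in $\eta$ when $\mu\ge2\pi^{-2}\log(1/\eta)$. For smaller cells, the violation of MAR is amplified to a fractional power of $\eta$, whatever the estimator.
\end{remark}

\begin{remark}
The method of \citet{Lepski} removes the need to know $p_{\min}$. For $1\le k\le\lceil T/\pi\rceil$, tune the estimator to $\mu_k=k^2/T$, and surround it by a ball whose radius is $T^2$ times the bound in Theorem~\ref{thm:minimax}(a) at $\mu_k$. Intersect the balls in increasing order of $k$, and return a point of the last nonempty intersection. By Markov's inequality, with probability at least $1-1/T$, all the balls with $\mu_k\le\mu$ contain $F$. Consecutive radii differ by a factor of at most $e^2$. On this event, the error is therefore at most $T^C\exp\{-T\rho(\mu/T)\}$ whenever $\mu\ge1/T$.
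\end{remark}

\subsection{Efficiency above the critical cell size}

Above the threshold, the logarithmic factors disappear and the weights become positive. Let
\[
\varphi_i(y)=\frac{\delta_i}{\pi(X_i)}\big\{\ind_{\{Y_i\le y\}}-F_{X_i}(y)\big\}+F_{X_i}(y)-F(y)
\]
be the efficient influence function. Its variance is the quantity found by \citet{GJKO} for a fixed number of cells:
\[
\nu^2(y)=\EE\left[\frac{F_{X_1}(y)\{1-F_{X_1}(y)\}}{\pi(X_1)}\right]+\Var\{F_{X_1}(y)\}.
\]

\begin{theorem}[Efficiency]\label{thm:efficiency}
Let $j=0$, fix $c>\pi^{-2}$, and let $\check F_n$ be the Laguerre-weighted estimator with $\ell=T=\log N$ and $s=1/(\pi\sqrt c)$. There is a constant $C_c$ such that the following holds for $N\ge C_c$. The weights satisfy $1\le W_i\le2/\hat\pi(X_i)$. Moreover, if \ref{A1}--\ref{A2} hold with $\mu\ge c\log N$, then
\[
\EE\Big\|\check F_n-F-\frac1n\sum_{i=1}^n\varphi_i\Big\|\le\frac{C_c}{\sqrt{N\mu}} .
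\]
\end{theorem}

By Proposition~\ref{prop:weights}(b), the correction has a simple form in cells with few respondents. It multiplies the nonresponse adjustment by about $1-(-s)^{R_x}$, raising it when $R_x$ is odd and lowering it when $R_x$ is even. Since the weights are positive, $\check F_n/\check F_n(1)$ is a CDF whenever the sample contains a respondent, and so is $\check F_{n,m}=\cB_m(\check F_n/\check F_n(1))$.

\begin{corollary}[Asymptotic normality]\label{cor:normal}
In the setting of Theorem~\ref{thm:efficiency}, let $N\to\infty$ and $m/\sqrt N\to\infty$. Suppose that the second derivatives of the $F_x$ are bounded uniformly in $x$ and $n$. Then, for any $y$ with $\liminf\pi_{\min}\nu^2(y)>0$,
\[
\frac{n^{1/2}\{\check F_{n,m}(y)-F(y)\}}{\nu(y)}\stackrel{d}{\longrightarrow}\mathcal N(0,1).
\]
\end{corollary}

\section{Summary and outlook}\label{sec:summary}

Under lower bounds on the propensities and the cell probabilities, the difficulty of estimating a CDF is governed by $N=n\pi_{\min}$ and by the least expected number $\mu$ of respondents per cell, through the explicit function $\rho$. The usual estimator fails to be root-$N$ consistent below $\mu=\frac12\log N$. A bounded, positive modification of its weights remains efficient down to any multiple of $\log N$ above $\pi^{-2}\log N$. This constant is optimal among procedures that tolerate $\sqrt N$ nonignorable nonresponses.

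Several questions remain. For $j<\sqrt N$ and $c\in\mathcal I$, we have only placed the exponent between $\rho(c)$ and $\bar\rho(c)$. Accordingly, under exact MAR the critical constant for unrestricted estimators is only located between $0.088$ and $\pi^{-2}$. The powers of $T$ in Theorem~\ref{thm:minimax} were not optimized, and we make no claim about performance at moderate sample sizes. Finally, our lower bounds use the fact that the cell probabilities are unknown. Post-stratification on known population shares may have a different exponent.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the properties of the Laguerre weights}

We use three standard facts about Laguerre polynomials \citep[(5.1.9), (5.1.16), (7.21.3)]{Szego}. For $t,\lambda\ge0$ and $|z|<1$, with $J_0$ the Bessel function,
\begin{equation}\label{eq:laguerre}
\sum_{r\ge0}L_r(t)z^r=\frac{e^{-tz/(1-z)}}{1-z},\qquad
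e^{-\lambda}\sum_{r\ge0}L_r(t)\frac{\lambda^r}{r!}=J_0(2\sqrt{\lambda t}),\qquad |L_r(t)|\le e^{t/2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
\emph{Step 1: the potential of $\omega$.}
For $a,b>0$, one has the classical integral
\[
\int_0^\infty\frac{w}{w^2+a^2}\log\Big|\frac{w+b}{w-b}\Big|\,\rd w=\pi\arctan(b/a).
\]
Substituting $x=t_0+w^2$ in \eqref{eq:omega} therefore gives
\begin{equation}\label{eq:stieltjes}
\int\frac{\omega(\rd x)}{x-z}=\frac1\pi\arctan\sqrt{\frac{\ell}{t_0-z}}
\end{equation}
for real $z<t_0$, and then for all $z\notin[t_0,\infty)$ by analytic continuation with principal branches. In particular, $\int x^{-1}\omega(\rd x)\le1/2$.

Let $U(t)=\int\log|1-t/x|\,\omega(\rd x)$. This is the boundary value of the real part of $\int\log(1-z/x)\,\omega(\rd x)$, whose derivative is the negative of \eqref{eq:stieltjes}. The right side of \eqref{eq:stieltjes} extends continuously from the upper half-plane to $\R$, apart from a logarithmic singularity at $T$. Its real part is $1/2$ on $(t_0,T)$ and $0$ on $(T,\infty)$. Hence $U$ is absolutely continuous, $U'\ge-1/2$ on $(0,T)$, and $U$ is constant on $[T,\infty)$. An antiderivative of $\arctan\sqrt{\ell/x}$ is $(x+\ell)\arctan\sqrt{\ell/x}+\sqrt{\ell x}$, so
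\[
-U(T)=\frac\ell2+\frac1\pi\int_0^{t_0}\arctan\sqrt{\ell/x}\,\rd x=\frac{T\arcsin\sqrt{\ell/T}+\sqrt{\ell t_0}}\pi=T\rho\Big(\frac{\ell}{\pi^2T}\Big).
\]
It follows that
\begin{equation}\label{eq:U}
e^{U(t)}\le\varepsilon\,e^{(T-t)_+/2},\qquad t\ge0 .
\end{equation}

\emph{Step 2: comparison of $Q$ with $e^U$.}
Let $I_k=[t_{k-1},t_k]$, so that $\omega(I_k)=2$. Fix $t>0$, and let $k_0$ be the least $k\ge3$ with $t_k>t$. The function $x\mapsto\log|1-t/x|$ decreases on $(0,t)$ and increases on $(t,\infty)$. Thus $2\log|1-t/t_k|$ is at most the $\omega$-integral of this function over $I_k$ if $3\le k<k_0$, and over $I_{k+1}$ if $k\ge k_0$. Summing,
\[
\log Q(t)\le U(t)+\int_{I_1\cup I_2\cup I_{k_0}}\Big\{\log\frac{x}{1\vee|x-t|}+\log_+\frac1{|x-t|}\Big\}\,\omega(\rd x).
\]
The density of $\omega$ is at most $\log(2+4T/|x-T|)$. By the Cauchy--Schwarz inequality, the second term in braces contributes at most $C\log T$.

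For $x>T$, the density is at least $\pi^{-2}\sqrt{\ell/(x-t_0)}$. As $1/T\le\ell\le T$, this gives $t_2\le CT$. Consequently $x/(1\vee|x-t|)\le CT^2/(1+t)$ on $I_1\cup I_2$, a set of mass $4$. On $I_{k_0}$, which has mass $2$, the same ratio is at most $1+t$. Together with \eqref{eq:U}, this yields
\begin{equation}\label{eq:Q}
0\le Q(t)\le T^C\varepsilon\,(1+t)^{-2}e^{(T-t)_+/2},\qquad t\ge0 .
\end{equation}
Moreover, $2\sum_{k\ge1}t_k^{-1}\le\int x^{-1}\omega(\rd x)\le1/2$. Hence $Q$ is entire, $Q(t)\ge1-t/2$ on $[0,2]$, and $\int_0^TQ\ge1$. The bound on $|v(r)|$ now follows from \eqref{eq:laguerre} and \eqref{eq:Q}.

\emph{Step 3: the transform.}
For complex $z$, formula \eqref{eq:stieltjes} gives
\[
\log|Q(z)|\le\int\log(1+|z|/x)\,\omega(\rd x)=\frac1\pi\int_0^{|z|}\arctan\sqrt{\frac\ell{t_0+w}}\,\rd w\le\frac2\pi\sqrt{\ell|z|}.
\]
For each real $\zeta_2$, the entire function $\zeta_1\mapsto Q((\zeta_1^2+\zeta_2^2)/4)$ thus has exponential type at most $\sqrt\ell/\pi$. By \eqref{eq:Q}, it is bounded and integrable on $\R$. By the Paley--Wiener theorem, its Fourier transform vanishes at every frequency $\sqrt\lambda\ge\sqrt\ell/\pi$. Integrating over $\zeta_2$ and passing to polar coordinates, we obtain
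\[
\int_0^\infty Q(t)J_0(2\sqrt{\lambda t})\,\rd t=0,\qquad\lambda\ge\ell/\pi^2 .
\]
For these $\lambda$, the bound $|J_0|\le1$, \eqref{eq:laguerre} and \eqref{eq:Q} give $|\cS v(\lambda)|\le\int_T^\infty Q\le T^C\varepsilon$. This proves (a).

\emph{Step 4: the case $\ell=T$.}
Here $t_0=0$, $\varepsilon=e^{-T/2}$ and $\int x^{-1}\omega(\rd x)=1/2$. On $(0,T/2)$, the density of $\omega$ lies between two constant multiples of $\sqrt{x/T}$. So $t_3$ has exact order $T^{1/3}$, and
\[
\frac12\ge2\sum_{k\ge3}\frac1{t_k}\ge\int_{t_3}^\infty\frac{\omega(\rd x)}x\ge\frac12-C\sqrt{t_3/T}.
\]
Therefore $Q(t)\to e^{-t/2}$ for each $t$. Also, $Q(t)\le e^{-(1/2-\oo(1))t}$ uniformly on $[0,T]$: use $1-x\le e^{-x}$ for $t\le t_3$, and \eqref{eq:Q} for $t>t_3$. Dominated convergence gives $v(r)\to\frac12\int_0^\infty L_r(t)e^{-t/2}\rd t=(-1)^r$.

Let $a=\sqrt s$. Cauchy's estimate on the circle $|z|=a$ in \eqref{eq:laguerre} gives $|L_r(t)|\le(1-a)^{-1}a^{-r}e^{ta/(1+a)}$. Since $a/(1+a)<1/2$, we get $s^r|v(r)|\le C_ss^{r/2}$ for all $r$ and all large $T$, where $C_s$ depends only on $s$. This proves (b).
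\end{proof}

The next proof uses the following inequality \citep[Theorem~6.5.4]{Boas}. If $\phi$ is entire, of exponential type at most $\tau$, and bounded on $\R$, then
\begin{equation}\label{eq:boas}
\log|\phi(iy)|\le\tau y+\frac y\pi\int_\R\frac{\log|\phi(\zeta)|}{\zeta^2+y^2}\,\rd\zeta,\qquad y>0 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Put $\alpha=2\sqrt T\sin\psi$ and $\beta=2\sqrt T\cos\psi$. The function $G(w)=\cS u(w^2)\,e^{-2w^2/T}$ is even and entire, and $G(0)=1$. For $w=x+iy$, we have $|\cS u(w^2)|\le e^{2y^2}\cS|u|(|w|^2)$. Hence
\[
|G(w)|\le\varepsilon\exp\{T/2+(2+3/T)y^2-x^2/T\},\qquad|w|\ge\beta/4 .
\]
Let $\widehat G(\xi)=\int_\R G(w)e^{i\xi w}\rd w$. Moving the line of integration to $y=\xi/4$ gives
\begin{equation}\label{eq:Ghat}
|\widehat G(\xi)|\le C\sqrt T\,\varepsilon\exp\Big\{(4T-\xi^2)\Big(\frac18-\frac3{16T}\Big)\Big\},\qquad\xi\in\R,\ |\xi|\ge\beta .
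\end{equation}
Let $g(\xi)=\int_{-\sqrt\mu}^{\sqrt\mu}G(w)e^{i\xi w}\rd w$. The first hypothesis and the substitution $\lambda=w^2$ show that, on $\R$,
\begin{equation}\label{eq:g}
|g-\widehat G|\le\varepsilon/\sqrt\mu\le\sqrt T\,\varepsilon .
\end{equation}

Since $g$ is even and of exponential type at most $\sqrt\mu$, the function $\phi(\zeta)=g(\sqrt{\zeta^2+\beta^2})$ is entire and of exponential type at most $\sqrt\mu$. By \eqref{eq:Ghat} and \eqref{eq:g},
\[
|\phi(\zeta)|\le C\sqrt T\,\varepsilon\,e^{(\alpha^2-\zeta^2)_+/8},\qquad\zeta\in\R .
\]
Inserting this into \eqref{eq:boas} gives $|\phi(iy)|\le C\sqrt T\,\varepsilon\,e^{\Lambda(y)}$, where
\[
\Lambda(y)=\sqrt\mu\,y+\frac1{4\pi}\big\{(\alpha^2+y^2)\arctan(\alpha/y)-\alpha y\big\}.
\]
We have $\Lambda(0+)=\alpha^2/8$ and $\Lambda(\beta)=T\kappa(\mu/T,\psi)$. Also, $\Lambda'(y)\ge\sqrt\mu-\alpha/(2\pi)\ge0$ by the condition on $\psi$.

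Every value of $g$ on $\R$ is a value of $\phi$ on $\R$ or on the segment $[0,i\beta]$. So $|g|\le C\sqrt T\varepsilon e^{\Lambda(\beta)}$ on $\R$, and by \eqref{eq:g} the same is true of $|\widehat G|$. We use this bound for $\xi^2\le4T$ and \eqref{eq:Ghat} for $\xi^2>4T$. Fourier inversion then gives
\[
1=G(0)\le\frac1{2\pi}\int_\R|\widehat G(\xi)|\,\rd\xi\le CT\varepsilon\,e^{\Lambda(\beta)},
\]
which is the claim.
\end{proof}

\subsection{Proofs of the upper bound and of efficiency}

For independent random variables $V_i$ and real constants $w_i$, symmetrization followed by Doob's maximal inequality gives
\begin{equation}\label{eq:weighted}
\EE\sup_y\Big|\sum_iw_i\{\ind_{\{V_i\le y\}}-\PP(V_i\le y)\}\Big|\le4\Big(\sum_iw_i^2\Big)^{1/2}.
\end{equation}
We mostly apply this conditionally on all the pairs $(X_i,\delta_i)$, given which the $Y_i$ are independent with CDFs $F_{X_i}$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
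Since $\rho(c)\le2\sqrt c$ and $\cR_j\le1$, the bound is trivial if $\mu<1/T$. Suppose that $\mu\ge1/T$. We first consider any parameters with
\[
0<s\le1-1/T,\qquad1/T\le\ell\le\min\{T,\pi^2s^2\mu\}.
\]
Let $A\ge1$ be the bound on $|v|$ in Proposition~\ref{prop:weights}(a), so that $|\cS v(\lambda)|\le Ae^{-T/2}$ for $\lambda\ge s^2\mu$. Put
\[
\lambda_x=np(x)\pi(x)\ge\mu,\qquad n_x=R_x+M_x,\qquad\Gamma=\sup_{\lambda\ge\mu}(1+\lambda)^2e^{-(1-s)\lambda/4}.
\]
The number $K$ of cells is at most $N/\mu$. Let $\widehat F_x$ be the empirical CDF of the respondents in cell $x$, with the convention $\widehat F_x=F_x$ if $R_x=0$. Because $u(0)=1$,
\begin{equation}\label{eq:decomposition}
\check F_n=F^\circ-H,\qquad F^\circ=\frac1n\sum_xn_x\widehat F_x,\qquad H=\frac1n\sum_xM_xu(R_x)\widehat F_x .
\end{equation}
Steps 1--3 concern the sample before erasure.

\emph{Step 1: the term $F^\circ$.}
We have
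\[
F^\circ(y)-F(y)-\frac1n\sum_i\varphi_i(y)=\frac1n\sum_{i:\,\delta_i=1}\Big\{\frac{n_{X_i}}{R_{X_i}}-\frac1{\pi(X_i)}\Big\}\{\ind_{\{Y_i\le y\}}-F_{X_i}(y)\}.
\]
The squares of the weights in this sum add up to $n^{-2}\sum_{x:R_x\ge1}\{R_x-n_x\pi(x)\}^2/\{\pi(x)^2R_x\}$. A binomial variable $R$ with mean $a$ satisfies
\[
\EE[(R-a)^2R^{-1}\ind_{\{R\ge1\}}]\le2+a^2e^{-a/8}\le C,
\]
as one sees by splitting at $R=a/2$ and using Chernoff's bound. So the expected sum of squares is at most $CK/N^2$, and \eqref{eq:weighted} gives
\begin{equation}\label{eq:linear}
\EE\Big\|F^\circ-F-\frac1n\sum_i\varphi_i\Big\|\le\frac C{\sqrt{N\mu}} .
\end{equation}
We also have $\EE\|n^{-1}\sum_i\varphi_i\|\le CN^{-1/2}$. Indeed, \eqref{eq:weighted} handles the first term of $\varphi_i$, while $n^{-1}\sum_iF_{X_i}-F$ is a conditional expectation of the centered empirical CDF of $Y_1,\ldots,Y_n$.

\emph{Step 2: the fluctuations of $H$.}
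Let $\xi_x=M_xu(R_x)/n$ and $H_0=\sum_x\xi_xF_x$. Let $(R_x',M_x')$ be the counts in the sample with the first unit deleted. Given $R_x$, the count $M_x$ is binomial with mean at most $np(x)$, and likewise for the primed counts. For either pair,
\begin{equation}\label{eq:counts}
\EE[M_x^2\mid R_x]\le np(x)(1+\lambda_x)/\pi_{\min},\qquad\EE[s^{R_x}]\le e^{-(1-s)\lambda_x/2}.
\end{equation}
By \eqref{eq:weighted} and \eqref{eq:counts},
\[
\EE\|H-H_0\|\le4\Big(\sum_x\EE\xi_x^2\Big)^{1/2}\le4A\Gamma N^{-1/2}.
\]

Deleting the first unit changes $\xi_x$ only if $X_1=x$. The change is $u(R_x')/n$ if $\delta_1=0$, and $M_x'\{u(R_x'+1)-u(R_x')\}/n$ if $\delta_1=1$. The Efron--Stein inequality and \eqref{eq:counts} give, for every set $\mathcal X$ of cells,
\[
\Var\Big(\sum_{x\in\mathcal X}\xi_x\Big)\le\frac{4A^2\Gamma^2}N\sum_{x\in\mathcal X}p(x).
\]
Fix any ordering of the cells and split the partial sums into dyadic blocks, as in the Rademacher--Menshov inequality. This shows that the largest absolute partial sum of the $\xi_x-\EE\xi_x$ has expectation at most $CA\Gamma N^{-1/2}\log(2K)$. Now write $F_x(y)=\PP(V_x\le y)$, with variables $V_x$ independent of the data, and order the cells by $V_x$. Since $K\le NT$, Jensen's inequality gives
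\[
\EE\|H_0-\EE H_0\|\le CA\Gamma N^{-1/2}\log N .
\]

\emph{Step 3: the mean of $H$.}
We have $\EE H_0=\sum_xp(x)\{1-\pi(x)\}\,\EE[u(R_x')]\,F_x$. Let $\theta=\lambda_x/n$ and $\theta'=s\theta/\{1-(1-s)\theta\}\in[s\theta,\theta]$. Then
\[
\EE[u(R_x')]=\{1-(1-s)\theta\}^{n-1}\,\EE[v(R)],\qquad R\sim\mathrm{Binomial}(n-1,\theta').
\]
By Le Cam's Poisson approximation, the law of $R$ is within $\ell^1$-distance $2\lambda_x^2/n$ of the Poisson law with mean $(n-1)\theta'$. This mean is at least $s^2\mu$, because $s\le1-1/n$. Hence
\[
|\EE[u(R_x')]|\le e^{-(1-s)\lambda_x/2}A\,(e^{-T/2}+2\lambda_x^2/n).
\]
As $2\le T\le\log N$, we have $N^{-1/2}\log N\le Te^{-T/2}$. Steps 2 and 3 therefore give
\begin{equation}\label{eq:H}
\EE\|H\|\le CT\,\Gamma A\,e^{-T/2}.
\end{equation}

\emph{Step 4: erasures.}
Suppose that $j_x\ge1$ responses are erased in cell $x$. Then $n_x$ is unchanged, and $\widehat F_x$ moves by at most $j_x/R_x$. Both before and after erasure, the coefficient $|M_xu(R_x)|$ is at most $An_xs^{R_x-j_x}$, with $R_x$ the original count in the exponent. Furthermore,
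\[
s^{R_x-j_x}\le\frac1{1+(R_x-j_x)/T}\le\frac{Tj_x}{R_x}.
\]
By \eqref{eq:decomposition}, the estimator moves by at most $3ATn^{-1}\sum_{x:j_x\ge1}j_xn_x/R_x$.

Let $E_x$ be the event $\{R_x\ge1,\ \pi_{\min}n_x>8TR_x\}$. On $E_x$, the conditional mean of $R_x$ given $n_x$ exceeds both $8T$ and $2R_x$. Thus $\PP(E_x\mid n_x)\le e^{-T}$. Since $j_x\le R_x$ and $\sum_xj_x\le j$, the expected movement is at most
\[
3AT\,\EE\Big[\frac{8Tj}N+\frac1n\sum_xn_x\ind_{E_x}\Big]\le CT^2Ae^{-T/2}.
\]

Finally, take $s$ and $\ell$ as in the theorem. Then $\Gamma\le CT^2$, and the four steps bound the risk by $T^CAe^{-T/2}$. The function $\rho(c)$ is $2$-Lipschitz in $\sqrt c$ and bounded by $1/2$, so $T\rho(\ell/(\pi^2T))\ge T\rho(\mu/T)-2$. The claim follows from the value of $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficiency}]
By Proposition~\ref{prop:weights}(b), $|u(r)|\le1$ for all $r$ when $N$ is large. This gives the bounds on $W_i$. For large $N$, the parameters satisfy the conditions at the start of the previous proof, with $A=T^C$ and $\Gamma\le C_ce^{-(1-s)\mu/8}$. Since $T\le\mu/c$, the bound \eqref{eq:H} gives $\EE\|H\|\le C_c(N\mu)^{-1/2}$. We conclude by \eqref{eq:decomposition} and \eqref{eq:linear}.
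\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:normal}]
Since $\varphi_i(1)=0$, Theorem~\ref{thm:efficiency} gives $\check F_n(1)=1+\oo_{\PP}(N^{-1/2})$. The operator $\cB_m$ is a contraction for $\|\cdot\|$, and $\|\cB_m(F)-F\|\le\|F''\|/(8m)$. Therefore
\[
\check F_{n,m}(y)-F(y)=\frac1n\sum_i\cB_m(\varphi_i)(y)+\oo_{\PP}(N^{-1/2}).
\]
The conditional densities are uniformly bounded, so $\Var\{\varphi_1(y')-\varphi_1(y)\}=\OO(|y'-y|/\pi_{\min})$. By Jensen's inequality, $\Var\{\cB_m(\varphi_1)(y)-\varphi_1(y)\}=\OO(m^{-1/2}/\pi_{\min})$. We may thus replace $\cB_m(\varphi_i)$ by $\varphi_i$ in the last display. By hypothesis, $N^{-1/2}=\OO(\nu(y)/\sqrt n)$. Also, $|\varphi_i|\le2/\pi_{\min}=\oo(\sqrt n\,\nu(y))$, so Lindeberg's theorem applies.
\end{proof}

\subsection{Proof of the lower bound}

We use the following standard bound. For two laws with densities $f_+$ and $f_-$, the total variation distance between their $k$-fold products is at most
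\begin{equation}\label{eq:hellinger}
\Big\{k\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\Big\}^{1/2}\le\Big\{k\int\frac{(f_+-f_-)^2}{f_++f_-}\Big\}^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b) and (c)]
We distinguish \emph{Case I}, where $j\ge\sqrt N$ and so $j=Ne^{-T/2}$, from \emph{Case II}, where $j<\sqrt N$ and so $N=e^T$. No erasures are used in Case II. In both cases $N\ge e^T$. For $|a|\le1$, let $G_a(y)=y+ay(1-y)/2$. This is a CDF with density in $[1/2,3/2]$.

\emph{Step 1: the bound $\cR_j\ge e^{-T/2}/C$.}
Take a single cell with propensity $\pi_{\min}$ and CDF $G_{\pm a}$, where $a=e^{-T/2}/10$. Let $f_\pm$ be the two densities. The two CDFs are at distance $a/4$. In Case II, \eqref{eq:hellinger} bounds the total variation distance between the two samples by $a\sqrt N=1/10$. In Case I, erase each response $y$ with probability $1-\min\{f_+(y),f_-(y)\}/f_\pm(y)$. The two observed samples then have the same law. The expected number of erasures is at most $Na=j/10$, so stopping when the budget $j$ is exhausted alters the sample with probability at most $1/10$. In either case, Le Cam's two-point argument gives the claim.

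\emph{Step 2: reductions.}
The functions $\rho$ and $\bar\rho$ are Lipschitz in $\sqrt c$, and $\cR_j$ is nonincreasing in $p_{\min}$. So we may assume that $\mu\ge1/T$. For the same reason, it suffices to prove the bounds with $\mu/T$ replaced in the exponent by
\[
c'=\mu'/T,\qquad\text{where }\mu'=\mu(1+3/T).
\]
By Step 1, we may assume that $c'<\pi^{-2}$. Define $\psi\in(0,\pi/2)$ by
\[
\sin^2\psi=\pi^2c'\ \text{ in Case I},\qquad\sin^2\psi=\min\{\pi^2c',1-4c'\}\ \text{ in Case II}.
\]
Then $\min\{1/2,\kappa(c',\psi)\}$ equals $\rho(c')$ in Case I and $\bar\rho(c')$ in Case II. Put
\[
\varepsilon=T^{-3}e^{-T\kappa(c',\psi)},\qquad B=\varepsilon e^{T/2}.
\]
In view of Step 1, it remains to prove that $\cR_j\ge T^{-C}\varepsilon$, and we may assume that $B\ge T^8$.

\emph{Step 3: duality.}
Let $\Pi$ be the law with density $T^{-1}e^{-(\lambda-\mu')/T}$ on $[\mu',\infty)$. For a measurable function $h$ with $|h|\le1$, set
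\[
q_r=\int e^{-\lambda}\frac{\lambda^r}{r!}\,\Pi(\rd\lambda),\qquad a_r=\int h(\lambda)\,e^{-\lambda}\frac{\lambda^r}{r!}\,\Pi(\rd\lambda).
\]
Define a norm of $(a_r)_{r\ge1}$, and a convex set $\mathcal U$ of sequences with $u(0)=1$, by
\[
\begin{array}{lll}
\text{Case I:}&|a|_*=\sum_{r\ge1}|a_r|,&\mathcal U=\{u:\ \sup_{r\ge1}|u(r)|\le B\},\\[1mm]
\text{Case II:}&|a|_*=\big(\sum_{r\ge1}a_r^2/q_r\big)^{1/2},\quad&\mathcal U=\{u:\ \sum_{r\ge1}q_ru(r)^2\le B^2\}.
\end{array}
\]

Every $u\in\mathcal U$ satisfies $\cS|u|(\lambda)\le9TBe^{\lambda/T}$ for $\lambda\ge\frac14T\cos^2\psi$. This is obvious in Case I. In Case II, any such $\lambda$ is at least $\mu'$. Restricting the integral defining $q_r$ to $[\lambda,\lambda+1]$ then gives $e^{-\lambda}\lambda^r/r!\le e^2Te^{\lambda/T}q_r$, and we use $\sum_{r\ge1}q_r|u(r)|\le B$.

It follows that $\int|\cS u|\,\rd\Pi\ge\varepsilon$ for all $u\in\mathcal U$. Otherwise, the hypotheses of Proposition~\ref{prop:optimal} would hold with $(\mu',9T\varepsilon)$ in place of $(\mu,\varepsilon)$, and its conclusion would contradict the definition of $\varepsilon$ for $T\ge T_0$.

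The unit ball of $L^\infty(\Pi)$ is convex and weak-$*$ compact, and $\cS u\in L^1(\Pi)$ for $u\in\mathcal U$. The minimax theorem of \citet{Sion}, applied to the bilinear form $\int h\,\cS u\,\rd\Pi=\sum_ru(r)a_r$, gives
\[
\max_{|h|\le1}\,(a_0-B|a|_*)=\max_{|h|\le1}\inf_{u\in\mathcal U}\int h\,\cS u\,\rd\Pi=\inf_{u\in\mathcal U}\int|\cS u|\,\rd\Pi\ge\varepsilon .
\]
Multiplying a maximizer by $\varepsilon/a_0\le1$, we obtain a function $h$ with $|h|\le1$ and
\begin{equation}\label{eq:dual}
a_0=\varepsilon,\qquad\sum_{r\ge1}|a_r|\le|a|_*\le e^{-T/2}.
\end{equation}
We have $|a_r|\le q_r$, $\sum_rq_re^{r/(4T)}\le\int e^{\lambda/(2T)}\Pi(\rd\lambda)\le4$, and $r\le4T^2+4Te^{r/(4T)-T}$. Hence
\begin{equation}\label{eq:moment}
\sum_{r\ge1}r|a_r|\le5T^2e^{-T/2}.
\end{equation}

\emph{Step 4: two priors.}
Set
\[
\theta=T^{-4},\qquad b=\frac{\mu'(1-\pi_{\min})}{\pi_{\min}},\qquad\tau=\int(\lambda+b)\,\Pi(\rd\lambda)=T+\frac{\mu'}{\pi_{\min}},\qquad K=\Big\lceil\frac{n(1+2/T)}\tau\Big\rceil .
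\]
Since $\tau\le2Tn/N$, we have $N/(2T)\le K\le2NT$ and $1+2/T\le K\tau/n\le1+2.5/T$. Also, $b/\tau\ge1/(CT^2)$.

Under the prior $\PP_\pm$, draw independent pairs $(\lambda_x,\sigma_x)$ for $1\le x\le K$. Here $\lambda_x\sim\Pi$, and $\sigma_x\in\{-1,1\}$ has conditional mean $\pm\theta h(\lambda_x)$. With $S=\sum_x(\lambda_x+b)$, define a law by
\[
p(x)=\frac{\lambda_x+b}S,\qquad\pi(x)=\frac{\lambda_x}{\lambda_x+b},\qquad F_x=G_{\sigma_x}.
\]
Assumption \ref{A1} always holds, and \ref{A2} holds when $S\le n(1+3/T)$.

Draw $\tilde n\sim\mathrm{Poisson}(S)$ independent units from this law. Both $S$ and $\tilde n$ have mean $K\tau$ and variance at most $2K\tau^2\le CTn^2/N$. By Chebyshev's inequality, with probability at least $1-CT^3/N$, Assumption \ref{A2} holds and $\tilde n\ge n$.

We have $F(1/2)=1/2+Z/(8S)$, where $Z=\sum_x(\lambda_x+b)\sigma_x$. The mean of $Z$ is $\pm K\theta\gamma$, where, by \eqref{eq:dual}, \eqref{eq:moment} and $B\ge T^8$,
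\[
\gamma=\int(\lambda+b)h(\lambda)\,\Pi(\rd\lambda)=\sum_{r\ge0}(r+b)a_r\ge b\varepsilon-(b+5T^2)e^{-T/2}\ge\frac{b\varepsilon}2 .
\]
Its variance is at most $2K\tau^2$, and $\tau^2/(K\theta^2\gamma^2)\le CT^{13}/(N\varepsilon^2)\le CT^{-3}$. Hence, with $\PP_\pm$-probability at least $1-C/T$,
\begin{equation}\label{eq:separation}
\text{\ref{A2} holds},\qquad\tilde n\ge n,\qquad\pm\{F(1/2)-1/2\}\ge\Delta,\quad\text{where }\Delta=\frac{\varepsilon}{CT^6}.
\end{equation}

\emph{Step 5: the priors cannot be distinguished.}
Given the parameters, the counts $R_x\sim\mathrm{Poisson}(\lambda_x)$ and $M_x\sim\mathrm{Poisson}(b)$ in the sample of size $\tilde n$ are independent. Call $(R_x,\sigma_x\ind_{\{R_x\ge1\}})$ the state of cell $x$. The observed sample can be generated from the states by a procedure that does not depend on the prior: draw the $M_x$, draw $R_x$ responses from $G_{\sigma_x}$, and order all the units at random. Under $\PP_\pm$, the states are independent. Each takes the value $(0,0)$ with probability $q_0$, and the value $(r,\sigma)$, $r\ge1$, with probability $(q_r\pm\sigma\theta a_r)/2$.

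In Case II, \eqref{eq:hellinger} and \eqref{eq:dual} bound the total variation distance between the two observed samples by $(2K\theta^2/N)^{1/2}\le2T^{-7/2}$.

In Case I, we use the following rule under $\PP_\pm$. If a cell is in state $(r,\sigma)$ with $r\ge1$ and $\pm\sigma a_r>0$, erase all its responses with probability $2\theta|a_r|/(q_r+\theta|a_r|)$. Under either prior, a cell then remains in state $(r,\sigma)$ with probability $(q_r-\theta|a_r|)/2$, and has all of its $r$ responses erased with probability $\theta|a_r|$. So the two observed samples have the same law. By \eqref{eq:moment}, the expected number of erasures is
\[
K\theta\sum_{r\ge1}r|a_r|\le10j/T .
\]
Stopping when the budget $j$ is exhausted therefore alters the sample with probability at most $10/T$. Given the parameters, the effect on the first $n$ units is an admissible erasure rule, since $\tilde n$ and the remaining units act as independent randomization.

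In both cases, the total variation distance between the two observed samples is at most $C/T$. Let $\widetilde F$ be any estimator, with maximal risk $\cR$. When $\tilde n\ge n$, apply it to the first $n$ units, and guess the prior from the sign of $\widetilde F(1/2)-1/2$. Otherwise, guess arbitrarily. By \eqref{eq:separation} and Markov's inequality, each of the two error probabilities is at most $C/T+\cR/\Delta$. Their sum is at least $1-C/T$. Hence $\cR\ge\Delta/4$ for $T\ge T_0$, which completes the proof.
\end{proof}

\appendix

\section{List of acronyms}

\begin{tabular}{ll}
CDF & cumulative distribution function\\
IPW & inverse probability weighting (or weighted)\\
MAR & missing at random
\end{tabular}

\begin{thebibliography}{99}

\bibitem[Beurling and Malliavin(1962)]{BM}
Beurling, A., Malliavin, P. (1962). On Fourier transforms of measures with compact support. \emph{Acta Math.} 107, 291--309.

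\bibitem[Boas(1954)]{Boas}
Boas, R.P. (1954). \emph{Entire Functions}. Academic Press, New York.

\bibitem[Gharbi et al.(2025)]{GJKO}
Gharbi, R., Jedidi, W., Khardani, S., Ouimet, F. (2025). A Bernstein polynomial approach for the estimation of cumulative distribution functions in the presence of missing data. arXiv:2510.07235.

\bibitem[Greenshtein and Ritov(2019)]{GR}
Greenshtein, E., Ritov, Y. (2019). Generalized maximum likelihood estimators and their applications to stratified sampling and post-stratification with many unobserved strata. arXiv:1909.09336.

\bibitem[Hahn(1998)]{Hahn}
Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66, 315--331.

\bibitem[Jana et al.(2020)]{JPW}
Jana, S., Polyanskiy, Y., Wu, Y. (2020). Extrapolating the profile of a finite population. \emph{Proceedings of the 33rd Conference on Learning Theory}.

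\bibitem[Lee and Weidner(2021)]{LW}
Lee, S., Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

\bibitem[Lepski(1991)]{Lepski}
Lepski, O.V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

\bibitem[Little and Rubin(2019)]{LR}
Little, R.J.A., Rubin, D.B. (2019). \emph{Statistical Analysis with Missing Data}, 3rd ed. Wiley, Hoboken.

\bibitem[Ma et al.(2024)]{MVBWS}
Ma, T., Verchand, K.A., Berrett, T.B., Wang, T., Samworth, R.J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

\bibitem[Orlitsky et al.(2016)]{OSW}
Orlitsky, A., Suresh, A.T., Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113, 13283--13288.

\bibitem[Polyanskiy and Wu(2019)]{PW}
Polyanskiy, Y., Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

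\bibitem[Robins and Ritov(1997)]{RR}
Robins, J.M., Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.

\bibitem[Sion(1958)]{Sion}
Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.

\bibitem[Szeg\H{o}(1975)]{Szego}
Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, Providence.

\bibitem[Tan and Syrgkanis(2026)]{TS}
Tan, J., Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

\bibitem[Wu and Yang(2019)]{WY}
Wu, Y., Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883. Theorem numbers refer to arXiv:1504.01227.

\bibitem[Zeng et al.(2024)]{ZBHK}
Zeng, Z., Balakrishnan, S., Han, Y., Kennedy, E.H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

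\end{thebibliography}

\end{document}
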